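\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\E{\mathbb{E}}
\newcommand\err{\mathrm{err}}
\newcommand\alg{\mathrm{alg}}
\newcommand\avg{\mathrm{avg}}
\newcommand\opt{\mathrm{opt}}
\newcommand\Qr{Q_{\mathrm{reg}}}
\newcommand\Qg{Q_{\mathrm{good}}}

\title{Sharp Thresholds for Maximum-Likelihood Grading\\ of Randomized Exams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when maximum likelihood recovers the ability of every student in a randomized exam. Each of $n$ students answers $d$ random questions from a bank of $m$, so a question is asked $k=nd/m$ times on average. Answers follow the Bradley-Terry-Luce model with merits in an interval of length $\alpha$. For $\alpha,k\ge1$, the worst-case uniform error of the estimated abilities is shown to be of order $\sqrt{e^{\alpha}\log n/d}+e^{\alpha}/k$ when this quantity is small, and the estimates are consistent if and only if it tends to zero. For bounded $\alpha$, the degree $k$ may therefore grow arbitrarily slowly. Earlier guarantees for this estimator on sparse exams need $k$ to be at least logarithmic. The proof also bounds the ex-post bias of maximum-likelihood grading, which for long exams is of smaller order than that of simple averaging.
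\end{abstract}

\section{Introduction}

When students draw their questions at random from a bank, some draw harder exams than others, and the fraction of correct answers passes this luck on to the grade. \citet{chz} proposed to remove it by fitting the Bradley-Terry-Luce (BTL) model \citep{bt}, known in this setting as the Rasch model \citep{rasch}, and grading each student by her predicted score on the whole bank.

Their main theorem supports this rule as follows. Let $n$ students each receive $d$ of $m\ge n$ questions. Let $\alpha$ bound the difference between any two merits, and write
\[k=nd/m,\qquad \kappa=e^{\alpha}.\]
The maximum likelihood estimators (MLEs) of all merits are uniformly consistent if
\begin{equation}\label{eq:old}
\frac{\kappa^4\log^3(n+m)}{k\log^2k}\to0.
\end{equation}

Later work has lowered the power of the logarithm, but one logarithm cannot be removed from a statement about all merits. If $k$ is much smaller than $\log m$, some questions are never asked, and the full MLE is undefined. An instructor, however, only has to assess the students, and a large bank is what deters cheating. The grading rule still makes sense for such banks, because it computes the MLEs within each strongly connected component of the exam results. This paper finds how large the bank can be before these estimates fail.

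\paragraph{Results.}
Suppose that $k/\kappa$ and $d/(\kappa\log n)$ exceed an absolute constant. We prove that, with high probability, all students lie in one strongly connected component, and the MLEs on it estimate every difference of abilities to within
\begin{equation}\label{eq:rate}
O\left(\sqrt{\frac{\kappa\log n}{d}}+\frac{\kappa}{k}\right)
\end{equation}
(Theorem~\ref{thm:main}). The assumption $m\ge n$ is not needed. Both terms are sharp in every parameter (Theorem~\ref{thm:lower}). The first is unavoidable for any estimator, and the second is a bias of maximum likelihood. For $\alpha,k\ge1$, the estimated abilities are thus uniformly consistent in the worst case if and only if
\[k/\kappa\to\infty\qquad\text{and}\qquad d/(\kappa\log n)\to\infty .\]
If the difficulties are wanted as well, condition \eqref{eq:old} can be replaced by $\kappa\log(n+m)/k\to0$ (Corollary~\ref{cor:rates}).

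Theorem~\ref{thm:main} also identifies the leading term of each error. From it we show that, up to $O(\kappa/k+\kappa\log n/d)$, the maximum-likelihood grade equals the simple average with the luck of the draw subtracted (Theorem~\ref{thm:grades}). For bounded $\alpha$ and $m=O(n)$, its expected maximum ex-post bias is $O(\log^2n/d^2)$, against order $1/d$ for simple averaging on a heterogeneous bank of size at least $2d$. \citet{chz} observed a gap of this kind in simulations.

\paragraph{Illustrative Example.}
Let two students whose abilities differ by $\theta$ answer the same long list of questions, so that $k=2$. Only questions on which they disagree enter the fit. The first student wins such a question with probability $f(\theta)$, where $f$ is the logistic function. Maximum likelihood places the question midway between the two students, so it fits the probability $f(\theta^*/2)$. Hence the estimate $\theta^*$ tends to $2\theta$. This classical failure \citep{andersen} is the source of the term $\kappa/k$.

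Now let $\alpha$ be bounded, $m=n^2$ and $d\approx n\log\log n$. About a $1/\log n$ fraction of the bank is never asked, so the student-question graph is disconnected. By \eqref{eq:rate}, all $n$ abilities are nevertheless estimated to within $O(1/\log\log n)$.

\paragraph{Related Work.}
For the Rasch model with complete data, consistency of the MLEs goes back to \citet{hab77}. \citet{hab04} studies complete data in which one side is much larger than the other, and is the closest precedent for the question asked here. \citet{clox} allow missing data. \citet{peng} reach degrees of order $\log n$ on bipartite Erd\H{o}s-R\'enyi graphs. They assume that $m/n$ is bounded above and below and that $\alpha=O(1)$, and they leave the removal of both assumptions open.

Two recent papers treat the BTL model on an arbitrary graph with $N$ vertices and algebraic connectivity $\lambda_2$. \citet{ym26} prove a uniform error of $O(\kappa\log^{3/2}N/\sqrt{\lambda_2})$ when $\lambda_2\ge C\kappa^2\log N$. \citet{hlx} prove bounds in terms of effective resistance when $\alpha=O(1)$ and $\lambda_2/\log^2N\to\infty$. For exams, $\lambda_2\le k$, and $\lambda_2=0$ as soon as one question is unused. These results therefore do not cover sublogarithmic $k$.

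The term $\kappa/k$ is an incidental parameter bias in the sense of \citet{ns}. Estimators that eliminate the parameters of one side by conditioning avoid it; see \citet{ym24} for sparse data. Our threshold in $k$ concerns the MLE only.

The proof builds on several known ideas. Growing level sets of the error are used by \citet{sy}, \citet{han20} and \citet{chz}. The leave-one-out method was developed for the BTL model by \citet{cfmw} and \citet{cgz}. The leading term of our expansion is the one found by \citet{gsz} on Erd\H{o}s-R\'enyi graphs. Like \citet{hlx}, we expand around a one-step approximation of the MLE, and the correction in Lemma~\ref{lem:most} is related to an identity for leverage scores that they use. The new points are a treatment of poorly estimated questions that loses no power of $\kappa$, and a level-set argument that stops after four steps.

\section{Model}

Let $S$ be a set of $n$ students and $Q$ a bank of $m$ questions. The letters $i,l$ always denote students, and $j$ denotes a question. Student $i$ has ability $u_i$ and question $j$ has difficulty $u_j$. All these merits lie in an interval of length $\alpha$. The answers $w_{ij}\in\{0,1\}$ are independent, with
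\[\Pr[w_{ij}=1]=p_{ij}=f(u_i-u_j),\qquad f(t)=1/(1+e^{-t}).\]
The first two definitions follow \citet{chz}.

\begin{definition}[Task Assignment Graph and Exam Result Graph]
The task assignment graph $G$ joins each student to the questions she is asked. Its neighborhoods are written $N(i)$ and $N(j)$. The exam result graph $G'$ orients each edge as $i\to j$ if $w_{ij}=1$, and as $j\to i$ otherwise.
\end{definition}

\begin{definition}[Benchmark and Ex-post Bias]
The benchmark of student $i$ is $\opt_i=\frac1m\sum_{j\in Q}p_{ij}$. Given $G$, the ex-post bias of a grade $\alg_i$ is $(\E_w[\alg_i]-\opt_i)^2$.
\end{definition}

Merits are identified only up to a common shift, so we measure errors through differences.

\begin{definition}[Ability Error]
The ability error of an estimate $\hat u$ is
\[\err(\hat u)=\max_{i,l\in S}\left|(\hat u_i-\hat u_l)-(u_i-u_l)\right|.\]
\end{definition}

\section{Method}

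We analyze the method of \citet{chz}, with the whole bank in use.

\subsection{Task Assignment Graph}
The sets $N(i)$ are independent uniform $d$-subsets of $Q$. A question has expected degree $k\le n$.

\subsection{Grading Rule}
On a strongly connected component of $G'$, the BTL likelihood has a maximizer $u^*$, unique up to a shift \citep{zermelo,ford}. It is characterized by the likelihood equations, which say that within the component the out-degree of each vertex equals its fitted expectation. We set $\err(u^*)=\infty$ if the students do not all lie in one component.

The grade is $\alg_i=\frac1m\sum_jh_{ij}$. Here $h_{ij}=w_{ij}$ for $j\in N(i)$, and $h_{ij}=f(u_i^*-u_j^*)$ for the other questions in the component of $i$. The remaining predictions are set by reachability in $G'$, and we use only that they lie in $[0,1]$. Simple averaging gives the grade $\avg_i=\frac1d\sum_{j\in N(i)}w_{ij}$.

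\section{Theory}

Throughout, $c,C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. Let $v_{ij}=p_{ij}(1-p_{ij})$, and put
\[Z_i=\sum_{j\in N(i)}(w_{ij}-p_{ij}),\qquad V_i=\sum_{j\in N(i)}v_{ij},\qquad \xi_i=Z_i/V_i .\]
Define $Z_j$ and $V_j$ by the same sums over $i\in N(j)$. We will use the elementary bounds
\begin{equation}\label{eq:f}
\tfrac14e^{-|t|}\le f'(t)\le\tfrac14,\qquad e^{-|z|}\le \frac{f'(t+z)}{f'(t)}\le e^{|z|},\qquad f(t+z)\le e^{|z|}f(t).
\end{equation}
In particular, $v_{ij}\ge1/(4\kappa)$.

\subsection{Existence and Uniqueness of the MLEs}

We first eliminate the difficulties. For a vector $x\in\mathbb R^S$ of ability errors and a question with $N(j)\ne\emptyset$, define $y_j(x)\in[-\infty,\infty]$ and $q_{ij}(x)$, $i\in S$, by
\[q_{ij}(x)=f\big(u_i+x_i-u_j-y_j(x)\big),\qquad \sum_{l\in N(j)}q_{lj}(x)=\sum_{l\in N(j)}w_{lj}.\]
Call $j$ \emph{split} if it receives both a correct and an incorrect answer. Then $y_j(x)$ is finite. Otherwise it is infinite, and $q_{lj}(x)=w_{lj}$ on $N(j)$.

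Let $\Phi(x)$ be the infimum, over all difficulties, of the negative log-likelihood at the abilities $u_i+x_i$. Only split questions contribute to it. The function $\Phi$ is smooth, convex and invariant under shifts. Differentiation gives
\begin{align}
F_i(x)&:=\partial_i\Phi(x)=\sum_{j\in N(i)}\big(q_{ij}(x)-w_{ij}\big),\qquad \sum_iF_i(x)=0,\notag\\
z^\top\nabla^2\Phi(x)z&=\sum_j\min_{b\in\mathbb R}\sum_{l\in N(j)}q_{lj}(x)\big(1-q_{lj}(x)\big)(z_l-b)^2.\label{eq:hess}
\end{align}
Let $G_0$ be the subgraph of $G$ on the students and the split questions.

\begin{lemma}[Reduction to the Students]\label{lem:reduce}
If all students lie in one strongly connected component, then $x=(u_i^*-u_i)_{i\in S}$ solves $F(x)=0$. Conversely, suppose that $G_0$ is connected and $F(x)=0$. Then the vertices of $G_0$ form a strongly connected component, with MLEs $u_i+x_i$ and $u_j+y_j(x)$.
\end{lemma}

\begin{proof}
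A component that contains all students contains exactly the split questions. The likelihood equations on $G_0$ are the definition of $y_j(x)$ together with $F(x)=0$. This proves the first claim.

For the converse, sum these equations over a nonempty proper vertex subset $U$ of $G_0$. An edge inside $U$ contributes one to each side. Hence the number of arcs of $G_0$ leaving $U$ is a sum of positive fitted probabilities over a nonempty cut. So some arc leaves every such $U$, which is strong connectivity.
\end{proof}

\subsection{Uniform Consistency of the MLEs}

\begin{theorem}[Uniform Consistency of the Abilities]\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Let $\tau\ge\log n$, and suppose that
\begin{equation}\label{eq:cond}
\eta:=\frac\kappa k+\frac{\kappa\tau}{d}\le c_0 .
\end{equation}
With probability at least $1-e^{-10\tau}$, all students lie in one strongly connected component of $G'$, and its MLEs can be shifted so that
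\[\max_{i\in S}|u_i^*-u_i-\xi_i|\le C\eta\qquad\text{and}\qquad \max_{i\in S}|u_i^*-u_i|\le C\left(\sqrt{\frac{\kappa\tau}d}+\frac\kappa k\right).\]
\end{theorem}

The proof has three parts. First, we show that $\xi$ nearly solves $F=0$ (Lemma~\ref{lem:answers}). A constant fraction of the questions may be estimated badly, and Lemma~\ref{lem:one} limits their influence. Second, we minimize $\Phi$ over a cube centered at $\xi$. Expansion of $G$ shows that the desired bound holds for all but a small fraction of the students (Lemma~\ref{lem:most}). Continuing that argument until no student is left would cost a logarithmic factor. Instead, the third part removes one student from the exam. Her questions are independent of the exceptional students of the remaining exam, so these students have little effect on her estimate.

\paragraph{Definition of Notations}
\begin{itemize}
\item $k_*=\min\{k,d\}$ and $\lambda=d/\kappa$. Thus $\eta\lambda=d/k+\tau$, $V_i\ge\lambda/4$ and $\kappa/k_*\le\eta$.
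\item A question is \emph{regular} if $|N(j)|\ge0.99k$. In that case $V_j\ge k/(5\kappa)\ge1/(5\eta)$. It is \emph{good} if also $|Z_j|\le V_j/2$. The sets of such questions are $\Qr\supseteq\Qg$.
\item $\langle z\rangle_j=\sum_{l\in N(j)}v_{lj}z_l/V_j$ for $z\in\mathbb R^S$. Operations inside the brackets are coordinatewise.
\item For regular $j$, $\zeta_j=(Z_j/V_j)\mathbf 1\{j\in\Qg\}$ and $\rho_j=1/V_j+\tau\langle1/V\rangle_j\lesssim\eta$.
\item $R_i=\eta\lambda+\sum_{j\in N(i)\cap\Qr}v_{ij}\rho_j\lesssim\eta V_i$ is the error we allow in the equation of student $i$.
\item $H(a)=a\log(e/a)$, with $H(0)=0$. It is increasing on $[0,1]$, where $H(a)\lesssim a^{3/4}$.
\end{itemize}

The lemmas below assume \eqref{eq:cond}. The constant $c_0$ is chosen last, so $\eta$ is as small, and $n$ and $k_*$ are as large, as we need. ``With high probability'' (w.h.p.) means with failure probability $O(n^3e^{-20\tau})$.

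We use Bernstein's inequality in the following form. For independent variables with $|X_a|\lesssim1$, except with probability $2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_a(X_a-\E X_a)\Big|\lesssim\Big(t\sum_a\E X_a^2\Big)^{1/2}+t .
\end{equation}
We take $t=20\tau$ unless stated otherwise. For nonnegative variables this gives $\sum X_a\lesssim\sum\E X_a+\tau$. The inequality also holds for negatively associated variables, since the moment generating function of their sum is at most that of independent copies \citep{dr}. The edge indicators of $G$ are negatively associated. So are functions of disjoint sets of them that are all increasing or all decreasing \citep{jp}.

\begin{lemma}[One Question]\label{lem:one}
Let $\|x\|_\infty\le1$, $i\in S$ and $j\in\Qr$.
\begin{enumerate}
\item[(a)] If $j$ is good, then $|y_j(x)|\le2$, $|y_j(x)|\lesssim\langle|x|\rangle_j+|\zeta_j|$, and
\[q_{ij}(x)-p_{ij}=v_{ij}\big(x_i-\langle x\rangle_j+\zeta_j\big)+O\big(v_{ij}(x_i^2+\langle x^2\rangle_j+\zeta_j^2)\big).\]
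\item[(b)] In every case, $|q_{ij}(x)-p_{ij}|\lesssim v_{ij}(V_j+|Z_j|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $y=y_j(x)$ solves $\sum_{l\in N(j)}(q_{lj}-p_{lj})=Z_j$, and the left side is decreasing in $y$.

(a) By \eqref{eq:f}, the left side is at least $(1-e^{-1})V_j$ at $y=-2$ and at most $-(1-e^{-1})V_j$ at $y=2$. Hence $|y|\le2$. The mean value theorem gives $Z_j=\sum_l\hat v_l(x_l-y)$ with $\hat v_l\asymp v_{lj}$, which yields the second bound. In particular $y^2\lesssim\langle x^2\rangle_j+\zeta_j^2$. For every student $l$, Taylor's theorem gives
\[q_{lj}-p_{lj}=v_{lj}(x_l-y)+O\big(v_{lj}(x_l^2+y^2)\big).\]
Summing over $N(j)$ gives $-y=\zeta_j-\langle x\rangle_j+O(\langle x^2\rangle_j+\zeta_j^2)$. Substitute this in the display with $l=i$.

(b) The claim is trivial if $v_{ij}V_j\ge1$, so assume $v_{ij}V_j<1$. By negating $u$ and $x$ and flipping all answers, we may assume $u_i\le u_j$. Let $T=\{l\in N(j):u_l\le u_j\}$. For $l\in N(j)\setminus T$ we have $v_{ij}v_{lj}\ge e^{u_i-u_l}/16\ge1/(16\kappa)$. So there are at most $16\kappa$ such students, and $|T|\ge0.99k-16\kappa\ge\kappa$.

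If $y\ge-1$, then $q_{ij}\le e^2p_{ij}\le2e^2v_{ij}$, which suffices because $V_j\ge1$. If $y<-1$, then $q_{lj}\ge p_{lj}$ for all $l$, and therefore
\[\sum_{l\in T}q_{lj}\le\sum_{l\in T}p_{lj}+Z_j\le2V_j+|Z_j| .\]
For $l\in T$ we have $e^{u_i-u_l}=e^{u_i-u_j}e^{u_j-u_l}\le4\kappa v_{ij}$, and also $1\le4\kappa v_{ij}$. By \eqref{eq:f} and monotonicity of $f$, it follows that $q_{ij}\le4e^2\kappa v_{ij}q_{lj}$. Averaging over $T$ finishes the proof.
\end{proof}

\begin{lemma}[The Task Assignment Graph]\label{lem:graph}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Each student has $O(\eta\lambda)$ irregular questions, and the bank has $O(m/k+\tau)$.
\item[(b)] Any two students share $O(dk/n+\tau)$ questions.
\item[(c)] For all $X\subseteq S$ and $Y\subseteq Q$, with $a=|X|/n$ and $b=|Y|/m$, the number $e(X,Y)$ of edges between them satisfies
\[\frac{e(X,Y)}{nd}\le1.01\,ab+C\,\frac{H(a)+H(b)}{k_*}+\frac{C\tau}{nd}.\]
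\end{enumerate}
\end{lemma}

\begin{proof}
By Chebyshev's inequality, a question is irregular with probability $O(1/k)$. This remains true given $N(i)$. Irregularity is a decreasing function of the edges at the question, so \eqref{eq:bern} gives (a). Part (b) is \eqref{eq:bern} given the questions of one student, with mean $d^2/m=dk/n$.

For (c), the mean of $e(X,Y)$ is $nd\,ab$. By \eqref{eq:bern}, $e(X,Y)\le1.01\,nd\,ab+Ct$ except with probability $2e^{-t}$. Take $t=2nH(a)+2mH(b)+20\tau$. There are at most $e^{nH(a)+mH(b)}$ pairs of the given sizes, and $nH(a)+mH(b)\ge|X|+|Y|$. Summing over the sizes gives failure probability $O(e^{-20\tau})$.
\end{proof}

\begin{lemma}[An Approximate Solution]\label{lem:answers}
W.h.p.\ the following hold for every student $i$.
\begin{enumerate}
\item[(a)] $\xi_i^2\lesssim\tau/V_i\lesssim\kappa\tau/d$, and $\sum_{j\in N(i)}|w_{ij}-p_{ij}|\lesssim V_i$. In particular $\|\xi\|_\infty\le1/2$.
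\item[(b)] $|N(i)\cap\Qg|\ge0.99d$, and $R_i\lesssim\eta\lambda+\sum_{j\in N(i)\cap\Qg}v_{ij}\rho_j$.
\item[(c)] $\sum_{j\in N(i)\setminus\Qg}\big(v_{ij}+|q_{ij}(x)-p_{ij}|\big)\lesssim R_i$ for all $x$ with $\|x\|_\infty\le1$.
\item[(d)] $|F_i(\xi)|\lesssim R_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a graph that satisfies Lemma~\ref{lem:graph}. Answers to different questions are then independent. For regular $j$ we have $\E Z_j=0$, $\E Z_j^2=V_j$ and $\E Z_j^4\le3V_j^2+V_j$. These moments give
\begin{equation}\label{eq:mom}
\Pr[j\notin\Qg]+|\E\zeta_j|+\E\zeta_j^2+\E\big[|Z_j|\mathbf 1\{j\notin\Qg\}\big]\lesssim1/V_j\lesssim\eta .
\end{equation}

(a) Apply \eqref{eq:bern}, using $V_i\ge\tau$ and $\E|w_{ij}-p_{ij}|=2v_{ij}$.

(b) By \eqref{eq:bern} and \eqref{eq:mom}, there are $O(\eta d+\tau)=O(\eta d)$ regular questions in $N(i)$ that are not good. Their terms $v_{ij}\rho_j$ sum to $O(\eta R_i+\tau)$. There are also only $O(\eta d)$ irregular questions in $N(i)$. Both claims follow for small $\eta$.

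(c) The irregular questions contribute $O(\eta\lambda)$. By Lemma~\ref{lem:one}(b), a regular question contributes at most $\min\{2,Cv_{ij}|Z_j|\}\mathbf 1\{j\notin\Qg\}$. This variable does not depend on $x$, and its mean is $O(v_{ij}/V_j)$ by \eqref{eq:mom}. Now apply \eqref{eq:bern}.

(d) Since $Z_i=V_i\xi_i$, we have $F_i(\xi)=\sum_{j\in N(i)}(q_{ij}(\xi)-p_{ij}-v_{ij}\xi_i)$. By (c) and Lemma~\ref{lem:one}(a),
\[F_i(\xi)=\sum_{j\in N(i)\cap\Qr}v_{ij}\Big(\zeta_j-\langle\xi\rangle_j+O\big(\xi_i^2+\langle\xi^2\rangle_j+\zeta_j^2\big)\Big)+O(R_i).\]
The terms in $\xi^2$ sum to $O(R_i)$ by (a). The terms in $\zeta_j$ and $\zeta_j^2$ sum to $O(R_i)$ by \eqref{eq:bern} and \eqref{eq:mom}. It remains to bound
\[\sum_{j\in N(i)\cap\Qr}v_{ij}\langle\xi\rangle_j=\sum_{l\in S}\frac{W_l}{V_l}Z_l,\qquad W_l=\sum_{j\in N(i)\cap N(l)\cap\Qr}\frac{v_{ij}v_{lj}}{V_j}.\]
We have $W_l\le\min\{V_l,R_i\}$ and $\tau\sum_lW_l/V_l\le R_i$. So this is a linear combination of independent centered answers, with coefficients at most one and variance $\sum_lW_l^2/V_l\le R_i^2/\tau$. By \eqref{eq:bern} it is $O(R_i+\tau)=O(R_i)$.
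\end{proof}

For $T\subseteq S$, let $\Pi_T$ be the orthogonal projection onto the vectors that are supported on $T$ and sum to zero. If $T\subseteq T'$, then $\Pi_T\preceq\Pi_{T'}$.

\begin{lemma}[Curvature]\label{lem:curv}
W.h.p.\ $G_0$ is connected, and $\nabla^2\Phi(x)\succeq c\lambda\Pi_S$ whenever $\|x\|_\infty\le1$.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \citep{tropp} on the range of $\Pi_S$. It states that if independent matrices $0\preceq M_j\preceq\Pi_S$ satisfy $\sum_j\E M_j\succeq\nu\Pi_S$, then $\sum_jM_j\succeq\frac\nu2\Pi_S$ except with probability $ne^{-\nu/8}$.

Let $G^-$ contain each student-question pair independently with probability $0.995d/m$. Extend each student's neighborhood uniformly to a $d$-set, or draw a fresh $d$-set if it is too large. This produces $G$, and $G^-\subseteq G$ except with probability $ne^{-cd}$. The matrices $M_j=\mathbf 1\{|N^-(j)|\ge0.99k\}\Pi_{N^-(j)}$ are independent. By symmetry $\E M_j$ is a multiple of $\Pi_S$, and its trace is at least $k/2$. Hence $\sum_j\E M_j\succeq\frac d2\Pi_S$. As $d\ge\tau/c_0$, w.h.p.
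\[\sum_{j\in\Qr}\Pi_{N(j)}\succeq\sum_jM_j\succeq\tfrac d4\Pi_S .\]
Given $G$, regular questions are good independently, each with probability at least $1/2$. A second application gives $\sum_{j\in\Qg}\Pi_{N(j)}\succeq\frac d{16}\Pi_S$ w.h.p. By Lemma~\ref{lem:one}(a), good questions are split and have $q_{lj}(1-q_{lj})\gtrsim1/\kappa$. So they connect all students in $G_0$, and \eqref{eq:hess} gives the bound on the Hessian.
\end{proof}

Let $(r_i)_{i\in S}$ be the least-norm minimizer of $\Phi(\xi+r)$ over $[-\frac12,\frac12]^S$. Put $x=\xi+r$, and let $\mu$ be the lower median of the $r_i$. If $r_i>\mu$, then $r_i$ can be decreased within the cube, so $F_i(x)\le0$. Together with the symmetric statement, this gives
\begin{equation}\label{eq:kkt}
(r_i-\mu)F_i(x)\le0 .
\end{equation}
Extend $r$ to the good questions by $r_j=y_j(x)-y_j(\xi)$. For an edge to a good question, the mean value theorem and Lemma~\ref{lem:one}(a) give
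\[q_{ij}(x)-q_{ij}(\xi)=c_{ij}(r_i-r_j),\qquad e^{-3}v_{ij}\le c_{ij}\le\min\{e^3v_{ij},1/4\}.\]
Let $L$ be the Laplacian with weights $c_{ij}$ of the subgraph of $G$ on $S\cup\Qg$. That is, $(Lz)_i=\sum_jc_{ij}(z_i-z_j)$ and $(Lz)_j=\sum_ic_{ij}(z_j-z_i)$. The definition of $y_j$ and Lemma~\ref{lem:answers}(c,d) show that
\begin{equation}\label{eq:lap}
(Lr)_j=0,\qquad (Lr)_i=F_i(x)+O(R_i).
\end{equation}

\begin{lemma}[Most Students]\label{lem:most}
W.h.p.\ $|r_i-\mu|\le C\eta$ for all but at most $n/k_*^2$ students.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:answers}. We show that at most $n/(2k_*^2)$ students have $r_i>\mu+C\eta$. The same argument applies to $-r$.

We first correct $r$ so that the errors in \eqref{eq:lap} no longer depend on the individual merits. Set
\[z_j=r_j+K\rho_j,\qquad z_i=r_i+e^6K\tau/V_i ,\]
where $K$ is a large absolute constant. Then $0\le z-r\lesssim\eta$. If $r_i>\mu$, then \eqref{eq:kkt}, \eqref{eq:lap} and Lemma~\ref{lem:answers}(b) give, for $K$ large enough,
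\[(Lz)_i\le CR_i+e^9K\tau-e^{-3}K\sum_{j\in N(i)\cap\Qg}v_{ij}\rho_j\lesssim\frac{\eta d}\kappa .\]
For a good question,
\[(Lz)_j\le e^3KV_j\rho_j-e^3K\tau V_j\langle1/V\rangle_j=e^3K\lesssim\frac{\eta k}\kappa .\]

Let $t_0=\mu+\max_i(z_i-r_i)$. For $t\ge t_0$ let $X_t=\{i:z_i>t\}$ and $Y_t=\{j\in\Qg:z_j>t\}$, and put
\[a_t=|X_t|/n,\qquad b_t=|Y_t|/m,\qquad s_t=a_t+b_t .\]
Every student in $X_t$ has $r_i>\mu$, so $a_t\le1/2$. Summing $Lz$ over $X_t\cup Y_t$ gives
\[\sum c_{ij}|z_i-z_j|\lesssim\frac\eta\kappa\,nd\,s_t ,\]
where the sum is over the edges of the subgraph that leave $X_t\cup Y_t$. Recall that $c_{ij}\gtrsim1/\kappa$. So if $\delta$ is a large constant multiple of $\eta$, at most $0.01\,nd\,s_t$ of these edges end outside $X_{t-\delta}\cup Y_{t-\delta}$. On the other hand, the degrees of $X_t\cup Y_t$ in the subgraph sum to at least $0.99\,nd\,s_t$. Thus $e(X_t,Y_{t-\delta})+e(X_{t-\delta},Y_t)\ge0.98\,nd\,s_t$ for $t\ge t_0+\delta$, and Lemma~\ref{lem:graph}(c) yields
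\begin{equation}\label{eq:grow}
0.98\,s_t\le1.01\,(a_tb_{t-\delta}+a_{t-\delta}b_t)+C\,\frac{H(a_{t-\delta})+H(b_{t-\delta})}{k_*}+\frac{C\tau}{nd}.
\end{equation}

At $t=t_0+\delta$, use $a_{t_0}\le1/2$ and $b_{t_0}\le1$. This gives $0.475\,b_t\le0.03\,a_t+O(\eta)$, so $b_t\le1/2$ and $s_t\le1$. For $t\ge t_0+2\delta$, the first term on the right of \eqref{eq:grow} is therefore at most $0.505\,s_t$. If $X_t\ne\emptyset$, then $s_t\ge1/n$, and the last term is $O(\eta s_t)$. In that case
\[s_t\lesssim s_{t-\delta}^{3/4}/k_* .\]
Apply this three times. Either $X_{t_0+4\delta}$ is empty, or $s_{t_0+4\delta}\le Ck_*^{-37/16}\le1/(2k_*^2)$. Since $r\le z$ and $t_0+4\delta=\mu+O(\eta)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that w.h.p.
\begin{equation}\label{eq:goal}
|r_i-\mu|\lesssim\eta\quad\text{for every }i\in S .
\end{equation}
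Indeed, $(r_i-\mu)_{i\in S}$ is then a minimizer in the interior of the cube, so $F(x-\mu\mathbf 1)=0$. The theorem follows from Lemmas~\ref{lem:reduce}, \ref{lem:answers}(a) and~\ref{lem:curv}. If $n<k_*^2$, then \eqref{eq:goal} is Lemma~\ref{lem:most}. So assume $n\ge k_*^2$, and fix a student $i$.

\emph{Step 1: the exam without $i$.} Mark the objects of this exam with a tilde. It follows the same model with $\tilde k\ge k/2$ and $\tilde\eta\le2\eta$, and $\tilde\xi_l=\xi_l$. So w.h.p.\ the lemmas hold for the full exam and for all $n$ reduced exams. In particular, the set $B=\{l\ne i:|\tilde r_l-\tilde\mu|>C\eta\}$ has size at most $4n/k_*^2$. Put $\pi_j=\min\{1,\kappa|N(j)\cap B|/k\}$. Then
\[\sum_{j\in Q}\pi_j\le\frac{\kappa d|B|}k\le\frac{4\kappa m}{k_*^2}\le\frac m{k_*}.\]
The $\pi_j$ are determined by the reduced exam, which is independent of $N(i)$. By \eqref{eq:bern}, w.h.p.
\begin{equation}\label{eq:few}
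\sum_{j\in N(i)}\pi_j\lesssim d/k_*+\tau\lesssim\eta\lambda .
\end{equation}

\emph{Step 2: the links between $i$ and the other students.} For good $j$, let $c_j=\sum_{l\in N(j)}c_{lj}\gtrsim k/\kappa$. For $l\ne i$ define
\[\omega_l=\sum_{j\in N(i)\cap N(l)\cap\Qg}\frac{c_{ij}c_{lj}}{c_j},\qquad g_l=\tilde F_l(x_{-i})-F_l(x)=\sum_{j\in N(i)\cap N(l)}\big(\tilde q_{lj}(x_{-i})-q_{lj}(x)\big).\]
We claim that
\begin{equation}\label{eq:links}
\Omega:=\sum_{l\ne i}\omega_l\asymp V_i,\qquad\|g\|_1\lesssim V_i,\qquad\|\omega\|_\infty+\|g\|_\infty\lesssim\eta\lambda .
\end{equation}
The first bound holds because $\Omega=\sum_{j\in N(i)\cap\Qg}c_{ij}(1-c_{ij}/c_j)$, and the other questions carry only $O(\eta V_i)$ of $V_i$ by Lemma~\ref{lem:answers}(c).

For the second, fix $j\in N(i)$. The differences $\tilde q_{lj}(x_{-i})-q_{lj}(x)$, $l\in N(j)\setminus\{i\}$, arise from a change in $y_j$ alone. So they have a common sign, and they sum to $q_{ij}(x)-w_{ij}$. Hence $\|g\|_1\le\sum_{j\in N(i)}|q_{ij}(x)-w_{ij}|$. This is $O(V_i)$ by Lemmas~\ref{lem:one}(a) and~\ref{lem:answers}(a,c).

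For the third, each of $\omega_l$ and $g_l$ has $O(dk/n+\tau)$ summands, all of size at most one. If $k\le d$, then $n\ge k^2$, and this count is $O(d/k+\tau)=O(\eta\lambda)$. Suppose that $k>d$, so that $n>m$ and $n\ge d^2$. By \eqref{eq:bern} with $t=ck/\kappa$, a question fails to be good with probability $O(e^{-ck/\kappa})$. Since $k/\kappa\ge\tau/c_0$, w.h.p.\ all questions are good in all $n+1$ exams. For each $j$, the differences above are then proportional to $v_{lj}$ up to constant factors, and their sum has size at most one. So each is $O(\kappa/k)$, as is $c_{ij}c_{lj}/c_j$. Finally, $(\kappa/k)(dk/n+\tau)\le\kappa/d+\tau\lesssim\eta\lambda$. This proves \eqref{eq:links}, and hence
\[\|\omega\|_2^2+\|g\|_2^2\lesssim\eta\lambda V_i .\]

\emph{Step 3: stability.} Let $\Delta=(r_l-\tilde r_l)_{l\ne i}$. Write $\bar\Delta\in[-1,1]$ for its mean and $\Delta^\circ=\Delta-\bar\Delta\mathbf 1$. Optimality in the two cubes gives $\tilde F(\tilde x)^\top\Delta\ge0$ and $F_{-i}(x)^\top\Delta\le0$. Also $\sum_lg_l=F_i(x)$. By Lemma~\ref{lem:curv} for the reduced exam,
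\[c\lambda\|\Delta^\circ\|_2^2\le\big(\tilde F(x_{-i})-\tilde F(\tilde x)\big)^\top\Delta\le g^\top\Delta\le\|g\|_2\|\Delta^\circ\|_2+|F_i(x)| .\]
Therefore $\lambda\|\Delta^\circ\|_2^2\lesssim\eta V_i+|F_i(x)|$, that is,
\begin{equation}\label{eq:stab}
\sqrt{\eta\lambda V_i}\,\|\Delta^\circ\|_2\lesssim D:=\sqrt{\eta V_i\big(\eta V_i+|F_i(x)|\big)} .
\end{equation}
Note that $D\ge\eta V_i$.

\emph{Step 4: the equation of student $i$.} Put $\gamma=\tilde\mu+\bar\Delta-\mu$. For $l\ne i$,
\[r_l-\mu=(\tilde r_l-\tilde\mu)+\Delta^\circ_l+\gamma .\]
We bound the three terms, weighted by $\omega_l$.
\begin{itemize}
\item For good $j$ we have $\sum_{l\in B\cap N(j)}c_{lj}/c_j\lesssim\pi_j$. So \eqref{eq:few} gives $\sum_{l\in B}\omega_l\lesssim\eta V_i$. As $|\tilde r_l-\tilde\mu|\le1$, it follows that $\sum_l\omega_l|\tilde r_l-\tilde\mu|\lesssim\eta V_i$.
\item By the Cauchy-Schwarz inequality and \eqref{eq:stab}, $\sum_l\omega_l|\Delta_l^\circ|\lesssim D$.
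\item At most $n/4$ students have $|\Delta_l^\circ|>2\|\Delta^\circ\|_2/\sqrt n$. By Lemma~\ref{lem:most}, one of the others has both $|r_l-\mu|\lesssim\eta$ and $|\tilde r_l-\tilde\mu|\lesssim\eta$. Thus $|\gamma|\lesssim\eta+\|\Delta^\circ\|_2/\sqrt n$. Since $V_i/n\le d/k\le\eta\lambda$, \eqref{eq:stab} gives $\Omega|\gamma|\lesssim D$.
\end{itemize}
Together these give $\sum_l\omega_l|r_l-\mu|\lesssim D$.

By \eqref{eq:lap}, $r_j=\sum_lc_{lj}r_l/c_j$ for good $j$, so $(Lr)_i=\sum_{l\ne i}\omega_l(r_i-r_l)$. The second part of \eqref{eq:lap} now reads $|\Omega(r_i-\mu)-F_i(x)|\lesssim D$. By \eqref{eq:kkt}, the two terms on the left do not cancel. Hence
\[\Omega|r_i-\mu|+|F_i(x)|\le CD\le(C^2/4+1)\,\eta V_i+|F_i(x)| .\]
Since $\Omega\asymp V_i$, this proves \eqref{eq:goal}. In all we used $O(n^3)$ events, each failing with probability $O(e^{-20\tau})$. Their total failure probability is at most $e^{-10\tau}$.
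\end{proof}

When every question is asked often enough, we obtain a stronger form of the theorem of \citet{chz}.

\begin{corollary}[Rates for All Merits]\label{cor:rates}
Suppose that $\min\{k,d\}\ge C\kappa\log(n+m)$. With probability at least $1-(n+m)^{-5}$, the graph $G'$ is strongly connected, and the MLEs normalized by $u_1^*=u_1$ satisfy
\[\|u^*-u\|_\infty\lesssim\sqrt{\frac{\kappa\log(n+m)}{\min\{k,d\}}} .\]
\end{corollary}

\begin{proof}
Take $\tau=\log(n+m)$ in Theorem~\ref{thm:main}. It bounds the ability errors by $O(\sqrt{\kappa\tau/k_*})$. By \eqref{eq:bern} and a union bound, all questions are good, with $|\zeta_j|\lesssim\sqrt{\kappa\tau/k}$. Lemma~\ref{lem:one}(a) shows that they are split and bounds their errors. Changing the normalization at most doubles the bound.
\end{proof}

\subsection{Sharpness of the Rate}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $n\ge16$, $\alpha\ge1$ and $k\ge1$, some merit vector with range at most $\alpha$ satisfies
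\[\Pr\left[\err(u^*)\ge c\min\left\{1,\sqrt{\frac{\kappa\log n}d}+\frac\kappa k\right\}\right]\ge c .\]
\end{theorem}

The first term comes from Fano's inequality. For the second, we place one strong student in a weak class. The next lemma shows that, even at the true abilities, each split question underpredicts her score.

\begin{lemma}[Bias of One Question]\label{lem:bias}
Let $u_1=\log\kappa_0>0$, and let all other students have ability $0$. Suppose that $j\in N(1)$ receives $s$ correct and $t$ incorrect answers. Put $M=\kappa_0s+t$ and $P_j=\Pr[w_{1j}=1\mid G,s]$. Then
\[P_j-q_{1j}(0)\ge\frac{(\kappa_0-1)\,\kappa_0st}{2M^3}.\]
\end{lemma}

\begin{proof}
Both sides vanish if $st=0$, so let $s,t\ge1$. A set of $s$ correct respondents is $\kappa_0$ times as likely when it contains student $1$. Counting such sets gives $P:=P_j=\kappa_0s/M$. Write $q=q_{1j}(0)$. Each of the other respondents has fitted odds $(s-q)/(t-1+q)$. So $\varphi(q)=\log\kappa_0$, where
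\[\varphi(z)=\log\frac z{1-z}+\log\frac{t-1+z}{s-z},\qquad0<\varphi'(z)\le\frac2{z(1-z)}\quad\text{on }(0,1).\]
Since $t-1+P=t(M-1)/M$ and $s-P=s(M-\kappa_0)/M$, we have $\varphi(P)-\varphi(q)=\log\frac{M-1}{M-\kappa_0}>0$. By the bound on $\varphi'$, the log-odds of $P$ exceed those of $q$ by at least half of this amount. Then \eqref{eq:f} gives
\[P-q\ge P(1-P)\left(1-\sqrt{\frac{M-\kappa_0}{M-1}}\right)\ge\frac{\kappa_0st}{M^2}\cdot\frac{\kappa_0-1}{2M}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\frac13\min\{1,\sqrt{\kappa\log n/d}\}$, and give every question difficulty $\alpha$. Consider the $n$ hypotheses in which one student has ability $\delta$ and the others have ability $0$. The Kullback-Leibler divergence of each from the exam with all abilities $0$ is at most $d\delta^2e^{1-\alpha}/2\le\frac14\log n$. By Fano's inequality, any test errs with probability at least $1/2$ under one of the hypotheses. An estimate with ability error below $\delta$ identifies the hypothesis. So every estimator has $\Pr[\err\ge\delta]\ge1/2$ under one of them.

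Next take the abilities of Lemma~\ref{lem:bias} with $\kappa_0=\min\{\kappa,ek\}\ge e$, and give every question difficulty $\log\kappa_0$. Condition on $N(1)$ and fix $j\in N(1)$. Counting pairs of weak students gives
\[\E[\kappa_0st]\ge(n-1)(n-2)\frac{d^2}{m^2}\cdot\frac{\kappa_0^2}{(1+\kappa_0)^2}\gtrsim k^2 .\]
The weak students contribute binomial variables to $s$ and $t$, with means at most $k/\kappa_0$ and $k$. Hence $\E(\kappa_0st)^2\le\E M^4\lesssim(\kappa_0+k)^4\lesssim k^4$. By the Paley-Zygmund and Markov inequalities, with probability bounded away from zero we have both $\kappa_0st\gtrsim k^2$ and $M\lesssim k$. Lemma~\ref{lem:bias} then gives $P_j-q_{1j}(0)\gtrsim\kappa_0/k$.

The fraction of such questions in $N(1)$ lies in $[0,1]$ and has mean at least $c$. So it is at least $c/2$ with probability at least $c/2$. The other questions have $P_j-q_{1j}(0)\ge0$. Given $G$ and the totals of all questions, $\sum_{j\in N(1)}(w_{1j}-P_j)$ is centered and has variance at most $d/4$. By Chebyshev's inequality, with probability bounded away from zero,
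\[-F_1(0)\ge c\,d\kappa_0/k-\sqrt d .\]

If $\err(u^*)<\infty$, then $x=(u_i^*-u_i)_i$ satisfies $F_1(x)=0$ by Lemma~\ref{lem:reduce}. For split $j$, monotonicity gives $\min_lx_l\le y_j(x)-y_j(0)\le\max_lx_l$. Thus $|F_1(0)|=|F_1(x)-F_1(0)|\le d\cdot\err(u^*)/4$, and so $\err(u^*)\ge4c\kappa_0/k-4/\sqrt d$. Since $1/\sqrt d\le3\delta$, the larger of this bound and $\delta$ is at least a constant multiple of $\delta+\kappa_0/k$.
\end{proof}

Theorem~\ref{thm:main} with $\tau=\log n$ and Theorem~\ref{thm:lower} give the exact condition.

\begin{corollary}[Threshold]
Consider a sequence of exams with $n\ge16$, $\alpha\ge1$ and $nd\ge m$. Then $\err(u^*)\to0$ in probability, uniformly over merit vectors with range at most $\alpha$, if and only if
\[\frac{e^\alpha}{d}\left(\frac mn+\log n\right)\to0 .\]
\end{corollary}

\subsection{Analysis of the Grading Rule}

The error of simple averaging is the sum of the student's own answering noise and the luck of her draw:
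\[\avg_i-\opt_i=\frac{Z_i}d+\Big(\frac1d\sum_{j\in N(i)}p_{ij}-\opt_i\Big).\]
Maximum-likelihood grading keeps the first term and replaces the second by $O(\eta)$.

\begin{theorem}[Grades and Ex-post Bias]\label{thm:grades}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-2e^{-10\tau}$,
\[\max_{i\in S}\left|\alg_i-\opt_i-Z_i/d\right|\lesssim\eta .\]
Consequently,
\[\E_G\Big[\max_{i\in S}\big(\E_w[\alg_i]-\opt_i\big)^2\Big]\lesssim\kappa^2\left(\frac1k+\frac{\log n}d\right)^2 .\]
\end{theorem}

\begin{proof}
Let $x_i=u_i^*-u_i$, with the shift of Theorem~\ref{thm:main}. Then $\|x-\xi\|_\infty\lesssim\eta$ and $\|x\|_\infty^2\lesssim\eta$. Note that $\tau\le\eta m$. By Lemma~\ref{lem:graph}(a), \eqref{eq:bern} and \eqref{eq:mom}, w.h.p.\ only $O(\eta m)$ questions are not good.

Since $F_i(x)=0$, replacing $w_{ij}$ by $q_{ij}(x)$ for all $j\in N(i)$ does not change $\alg_i$. After this replacement, the prediction on every good question is $q_{ij}(x)$. With $\bar v_i=\frac1m\sum_{j\in Q}v_{ij}$, Lemma~\ref{lem:one}(a) gives
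\[m(\alg_i-\opt_i)=m\bar v_i\xi_i+\sum_{j\in\Qr}v_{ij}\big(\zeta_j-\langle\xi\rangle_j+O(\zeta_j^2)\big)+O(\eta m).\]
The terms in $\zeta_j$ and $\zeta_j^2$ sum to $O(\eta m)$ w.h.p., by \eqref{eq:bern} and \eqref{eq:mom}. Next,
\[\sum_{j\in\Qr}v_{ij}\langle\xi\rangle_j=\sum_l\frac{W'_l}{V_l}Z_l,\qquad W'_l=\sum_{j\in N(l)\cap\Qr}\frac{v_{ij}v_{lj}}{V_j}\lesssim\eta V_l,\qquad\sum_lW'_l\le m .\]
Given $G$, this sum is centered and has variance $O(\eta m)$. By \eqref{eq:bern} it is $O(\eta m)$ w.h.p.

Finally, $d\bar v_i\ge\tau/(4c_0)$, so \eqref{eq:bern} applied to the draw of $N(i)$ gives $|V_i-d\bar v_i|\lesssim\sqrt{\tau V_i}$ w.h.p. Hence $|\bar v_i\xi_i-Z_i/d|=|\xi_i|\,|d\bar v_i-V_i|/d\lesssim\tau/d\le\eta$. This proves the first claim.

For the second, take $\tau=\log n$, and let $\varepsilon(G)$ be the conditional probability that the first claim fails. We have $\E_wZ_i=0$, and always $|\alg_i-\opt_i-Z_i/d|\le2$. So $|\E_w[\alg_i]-\opt_i|\le C\eta+2\varepsilon(G)$ for all $i$. It remains to note that $\E_G[\varepsilon(G)^2]\le2n^{-10}\lesssim\eta^2$, because $\eta\ge1/k\ge1/n$.
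\end{proof}

For comparison, let $\sigma_i^2$ be the variance of $p_{ij}$ over a uniform question $j$. The variance formula for sampling without replacement gives
\[\E_G\big(\E_w[\avg_i]-\opt_i\big)^2=\frac{\sigma_i^2}d\cdot\frac{m-d}{m-1}.\]
Suppose that $\alpha$ is bounded, $\sigma_i$ is bounded away from zero, and $d\le m/2$. If $d$ grows faster than $(m/n)^2+\log^2n$, then the expected ex-post bias of the worst-off student under maximum likelihood is of smaller order than that of student $i$ under simple averaging.

\section{Conclusions}

Maximum likelihood can assess every student on exams that are too sparse to assess every question. In the worst case over merits, it needs each student to answer many more than $e^\alpha\log n$ questions, and the average question to be asked many more than $e^\alpha$ times. These two conditions also suffice.

Some questions remain. We have not optimized the constants, so the theorems give no numerical guidance for a small class. The lower bound concerns abilities. Errors in abilities and difficulties may partly cancel in a grade, and we do not know whether the bound on ex-post bias is tight. It would also be useful to find the smallest ex-post bias that any grading rule can achieve when $k$ stays bounded.

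\begin{thebibliography}{99}
\small
\bibitem[Andersen(1973)]{andersen} E.~B. Andersen. \emph{Conditional Inference and Models for Measuring}. Mentalhygiejnisk Forlag, 1973.

\bibitem[Bradley and Terry(1952)]{bt} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39, 1952.

\bibitem[Chen, Hartline, and Zoeter(2023)]{chz} J.~Chen, J.~Hartline, and O.~Zoeter. Fair grading algorithms for randomized exams. arXiv:2304.06254, 2023.

\bibitem[Chen et~al.(2022)]{cgz} P.~Chen, C.~Gao, and A.~Y. Zhang. Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Chen et~al.(2019)]{cfmw} Y.~Chen, J.~Fan, C.~Ma, and K.~Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Chen, Li, Ouyang, and Xu(2023)]{clox} Y.~Chen, C.~Li, J.~Ouyang, and G.~Xu. Statistical inference for noisy incomplete binary matrix. \emph{Journal of Machine Learning Research}, 24, 2023.

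\bibitem[Dubhashi and Ranjan(1998)]{dr} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13, 1998.

\bibitem[Ford(1957)]{ford} L.~R. Ford, Jr. Solution of a ranking problem from binary comparisons. \emph{American Mathematical Monthly}, 64, 1957.

\bibitem[Gao et~al.(2023)]{gsz} C.~Gao, Y.~Shen, and A.~Y. Zhang. Uncertainty quantification in the Bradley-Terry-Luce model. \emph{Information and Inference}, 12, 2023.

\bibitem[Haberman(1977)]{hab77} S.~J. Haberman. Maximum likelihood estimates in exponential response models. \emph{Annals of Statistics}, 5, 1977.

\bibitem[Haberman(2004)]{hab04} S.~J. Haberman. Joint and conditional maximum likelihood estimation for the Rasch model for binary responses. ETS Research Report RR-04-20, 2004.

\bibitem[Han et~al.(2026)]{hlx} R.~Han, Y.~Luo, and Y.~Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.

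\bibitem[Han et~al.(2020)]{han20} R.~Han, R.~Ye, C.~Tan, and K.~Chen. Asymptotic theory of sparse Bradley-Terry model. \emph{Annals of Applied Probability}, 30, 2020.

\bibitem[Joag-Dev and Proschan(1983)]{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 1983.

\bibitem[Neyman and Scott(1948)]{ns} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.

\bibitem[Peng et~al.(2025)]{peng} P.~Peng, L.~Qu, Q.~Wang, S.~Wang, and T.~Yan. Maximum likelihood estimation in the sparse Rasch model. arXiv:2501.07770, 2025.

\bibitem[Rasch(1960)]{rasch} G.~Rasch. \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research, 1960.

\bibitem[Simons and Yao(1999)]{sy} G.~Simons and Y.-C. Yao. Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons. \emph{Annals of Statistics}, 27, 1999.

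\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Yang and Ma(2024)]{ym24} Y.~Yang and C.~Ma. Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989, 2024.

\bibitem[Yang and Ma(2026)]{ym26} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

\bibitem[Zermelo(1929)]{zermelo} E.~Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 29, 1929.
\end{thebibliography}

\end{document}
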